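# The sample cost of margin maximization in two-layer networks with a kernel margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines, up to logarithmic factors, how many samples two-layer ReLU networks need when they maximize margins on data which their own kernel already separates.

The first setting is a Neural Tangent Kernel (NTK) margin $\gamma$ in dimension $d$, where kernel methods have test error $\widetilde O(1/(n\gamma^2))$. Here the worst-case test error of globally maximum margin networks, and of gradient flow (GF) with non-rotating inner weights, is $\widetilde\Theta(d/(n\gamma^4))$. The worst-case margin, for these methods and for unconstrained GF, is $\Theta(\gamma^2/\sqrt d)$.

The second setting is a margin $\kappa$ for the kernel of the outer layer. Here unconstrained GF from standard initialization passes through an iterate with test error $\widetilde O(1/(n\kappa^2))$, but the worst-case test error of its late iterates is $\widetilde\Theta(d/(n\kappa^2))$ at all large widths.

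Both lower bounds allow $n$ to be superpolynomial in $d$. The second rests on a proof that finite-width GF reaches the exact maximum margin on the hard instance, with no assumption of dual convergence.

## 1 Introduction

This work studies the limits of the margin-based guarantees of Telgarsky (2022). Under an NTK margin $\gamma_{\rm ntk}$, that paper states a test error of $\widetilde O(1/(n\gamma_{\rm ntk}^2))$ for one GF iterate and $\widetilde O(1/(n\gamma_{\rm ntk}^4))$ for all later ones, and leaves open whether the better rate persists. It then shows that a non-rotating GF competes with the globally maximal margin, which can save a factor $d$ in samples over any kernel method.

These results invite the view that margin maximization is never much worse than the kernel, and that the fourth power comes from the proof. The purpose here is to measure how much worse it can be. The contributions fall into two groups, summarized in Table 1.

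1. **Section 2: global margin maximization.**

   (a) Theorem 2.1: an NTK margin implies a global margin of at least $\gamma_{\rm ntk}^2/(4\sqrt d)$, and thus test error $\widetilde O(d/(n\gamma_{\rm ntk}^4))$.

   (b) Theorem 2.2 and Corollary 2.3: the fourth power and the factor $d$ are both necessary, simultaneously. The lower bound applies to every maximum margin network and to non-rotating GF.

2. **Section 3: unconstrained gradient flow.**

   (a) Theorem 3.1: with outer-layer margin $\kappa$, an early iterate has test error $\widetilde O(1/(n\kappa^2))$, and all later ones have $\widetilde O(d/(n\kappa^2))$. This answers the question above positively when the margin comes from the outer layer.

   (b) Theorem 3.2: late iterates can lose this entire factor $d$, at every sufficiently large width.

| Method | Assumption | Samples for constant error | Lower bound here |
|---|---|---|---|
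| SGD near initialization (Ji and Telgarsky, 2020) | $\gamma_{\rm ntk}$ (inner layer) | $1/\gamma_{\rm ntk}^2$ | |
| Maximum margin; non-rotating GF | $\gamma_{\rm ntk}$ | $d/\gamma_{\rm ntk}^4$ | matching |
| GF, late iterates | $\gamma_{\rm ntk}$ | $d/\gamma_{\rm ntk}^4$ | for the margin only |
| GF, early iterate | $\kappa$ | $1/\kappa^2$ | |
| GF, late iterates | $\kappa$ | $d/\kappa^2$ | matching |

*Table 1: Worst-case sample complexities, with logarithms omitted.*

The rest of this introduction gives related work and notation. Open problems are in Section 4, and proofs are in the appendices.

### 1.1 Further related work

**Kernels and feature learning.** Most separations favor learned features, for instance those of Wei et al. (2019) and Barzilai (2026). Several works go the other way.

- Petrini et al. (2022) argue, by scaling arguments and experiments, that sparse features can hurt in regression.
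- Montanari and Urbani (2025) describe late feature unlearning through dynamical mean field theory.
- Lyu et al. (2024) show that diagonal linear networks with weight decay can generalize in the kernel phase and fail later.
- Ardeshir et al. (2023) prove the closest lower bound for ReLU networks: minimum norm interpolation needs $\widetilde\Omega(d^2)$ samples to learn the full parity.

None of these determines the worst case as a function of a kernel margin. Lemma A.4 below builds on the idea of Ardeshir et al. of expressing a parity as an average of nodes with random sign vectors. The construction for Theorem 2.2 starts from the alternating circle which Munteanu et al. (2022) used for width lower bounds.

**Margin maximization.** GF has nondecreasing margins and approaches KKT points of the margin objective (Lyu and Li, 2020), but these need not be even locally optimal (Vardi et al., 2022). Global optimality was shown at infinite width under convergence assumptions by Chizat and Bach (2020). They and Telgarsky (2022) also treat fixed directions. The proof of Theorem 3.2 uses their device of comparing the growth of well-placed nodes with that of the whole network.

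### 1.2 Notation

**Architecture and margins.** Inputs satisfy $\|x\|\le1$. Networks are $F(x;W)=\sum_{j\le m}a_j\sigma(v_j^\top x)$, where $\sigma$ is the ReLU and $W=(a,V)$. Given $n$ iid examples, put $p_i=y_iF(x_i;W)$ and

$$\gamma(W)=\frac{\min_ip_i}{\sum_j|a_j|\|v_j\|},\qquad \gamma_{\rm gl}=\sup_{m,W}\gamma(W),\qquad {\rm err}(W)=\Pr[yF(x;W)\le0].$$

The denominator is the *path norm*, which is at most $\|W\|^2/2$. Matrix norms are Frobenius unless marked.

"With high probability" means with probability $1-O(1/n)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $n$ always exceeds a large absolute constant.

**GF.** Initialization is $a_j\sim\mathcal N(0,1/m)$ and $v_j\sim\mathcal N(0,I/d)$, and the loss is exponential. Let $\tilde\gamma=-\ln\sum_ie^{-p_i}$, and let $q_i=e^{\tilde\gamma-p_i}$ be the dual variables. After a change of time (Appendix A), GF satisfies, almost everywhere,

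$$\dot a_j=g_t(v_j),\qquad \dot v_j=a_j\sum_iq_iy_i\sigma'_{ij}x_i,\qquad\text{where}\quad g_t(v)=\sum_iq_iy_i\sigma(v^\top x_i) \tag{1}$$

and $\sigma'_{ij}\in\partial\sigma(v_j^\top x_i)$. All results hold for every solution of (1).

**Margin assumptions.** The first assumption is that of Telgarsky (2022), with the boundedness of $\theta$ used in its proofs made explicit.

**Assumption 1.1 (NTK margin).** There is $\theta=(\theta_1,\theta_2):\mathbb R^{d+1}\to\mathbb R\times\mathbb R^d$, with $\|\theta\|\le1$ and $\theta(w)=0$ for $\|w\|\ge2$, such that almost surely

$$y\,\mathbb E_{a\sim\mathcal N(0,1),\,v\sim\mathcal N(0,I/d)}\big[\theta_1(a,v)\sigma(v^\top x)+a\,\theta_2(a,v)^\top x\,\sigma'(v^\top x)\big]\ge\gamma_{\rm ntk}.$$

**Assumption 1.2 (outer margin).** There is $\alpha:\mathbb R^d\to\mathbb R$ such that, for $v\sim\mathcal N(0,I)$, both $\mathbb E\alpha(v)^2\le1$ and almost surely $y\,\mathbb E_v[\alpha(v)\sigma(v^\top x)]\ge\kappa$.

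**Proposition 1.3.** *Assumption 1.1 implies Assumption 1.2 with $\kappa=\gamma_{\rm ntk}^2/4$. Assumption 1.2 implies $\gamma_{\rm gl}\ge\kappa/\sqrt d$ almost surely.*

## 2 The cost of global margin maximization

### 2.1 Maximum margin networks

The upper bound follows from Proposition 1.3 and a standard generalization bound (Lemma A.2).

**Theorem 2.1.** *Under Assumption 1.1, $\gamma_{\rm gl}\ge\gamma_{\rm ntk}^2/(4\sqrt d)$. With high probability, every network with $\gamma(W)\ge\gamma_{\rm gl}/2$ has*

$${\rm err}(W)=O\Big(\frac{d\ln^3n}{n\gamma_{\rm ntk}^4}\Big).$$

Both estimates are sharp.

**Theorem 2.2.** *Let $d\ge\ln^4n$, $\gamma_{\rm ntk}\le1/\ln n$, and $n\ge2d\ln(n)/\gamma_{\rm ntk}$. There are a finitely supported distribution satisfying Assumption 1.1 and an $\varepsilon>0$ with the following property. With high probability, $\gamma_{\rm gl}=O(\gamma_{\rm ntk}^2/\sqrt d)$, and every network of any width with $\gamma(W)\ge(1-\varepsilon)\gamma_{\rm gl}$ has*

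$${\rm err}(W)\ge\frac15\min\Big\{\frac12,\ \frac{d}{n\gamma_{\rm ntk}^4\ln^4n}\Big\}.$$

The proof has three steps.

1. *Anchors force a large norm.* Some points, called anchors, are frequent enough that all of them are sampled. They form $2k\asymp1/\gamma_{\rm ntk}$ small clusters along a circle, and fitting them takes path norm of order $k^2\sqrt d$.
2. *The forced norm can be reused.* The anchors fix the magnitudes of the optimal weights, but leave their signs largely free. Choosing the signs fits about $k^4d$ further examples with arbitrary labels, at no extra norm.
3. *The label is ignored.* The remaining points, called the bulk, carry their label in a dedicated coordinate. Using that coordinate costs norm, whereas memorizing does not.

The failure comes from the last part of the optimization: a network with margin $(1-O(\gamma_{\rm ntk}^2/\sqrt d))\gamma_{\rm gl}$ has zero test error on this distribution. This is the reverse of the examples of Glasgow et al. (2022), where near-maximal margins generalize and merely large ones can fail.

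Theorem 2.2 also shows that the dimension-free GF margin $\gamma_{\rm ntk}^2/4096$ stated by Telgarsky (2022, Section 2.2) cannot hold for general $\theta$. The discrepancy is one of scale. Assumption 1.1 has $a\sim\mathcal N(0,1)$ while initialization has $a_j\sim\mathcal N(0,1/m)$, which weakens the contribution of $\theta_2$. This issue does not arise when $\theta_2=0$, and Theorem 3.1 gives the correct order in general.

### 2.2 Non-rotating gradient flow

The non-rotating GF of Telgarsky (2022, Section 3.2) trains the scalars in $x\mapsto\sum_ja_j\sigma(b_jv_j^\top x)$. The $v_j$ are fixed and uniform on the sphere, and $a_j,b_j$ start uniformly in $\{\pm m^{-1/4}\}$.

**Corollary 2.3.** *On the distribution of Theorem 2.2, for every sufficiently large width, with high probability all sufficiently late iterates of non-rotating GF satisfy the error bounds of both Theorems 2.1 and 2.2.*

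## 3 The cost of running gradient flow to its limit

### 3.1 Upper bounds

**Theorem 3.1.** *Suppose Assumption 1.2 and $m\ge Cd\ln(n)/\kappa^4$, where $C$ is a large constant. With high probability, GF has a time $t_0\le1$ with*

$${\rm err}(W_{t_0})=O\Big(\frac{\ln^3n}{n\kappa^2}\Big),$$

*and for all $t\ge t_0$,*

$$\gamma(W_t)\ge\gamma_0:=\frac{\kappa}{25\sqrt d},\qquad {\rm err}(W_t)=O\Big(\frac{d\ln^3n}{n\kappa^2}\Big).$$

If $\theta_2=0$ in Assumption 1.1, one may take $\kappa=\sqrt d\,\gamma_{\rm ntk}$, so the rate $\widetilde O(1/(n\gamma_{\rm ntk}^2))$ holds for all later times. For general $\theta$, Proposition 1.3 gives margin $\Omega(\gamma_{\rm ntk}^2/\sqrt d)$, which is optimal by Theorem 2.2.

The proof is Telgarsky's argument near initialization, followed by the layerwise form of margin monotonicity due to Lyu and Li (2020).

### 3.2 A matching lower bound

**Theorem 3.2.** *Let $d\ge\ln^{10}n$, $\kappa\le\ln^{-10}n$, and $n\ge8d\ln n$. There are a finitely supported distribution satisfying Assumption 1.2 and a width $m_0$ with the following property. For each $m\ge m_0$, with high probability, GF satisfies $\gamma(W_t)\to\gamma_{\rm gl}$ and*

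$$\liminf_{t\to\infty}{\rm err}(W_t)\ge\frac13\min\Big\{\frac12,\ \frac d{n\kappa^2\ln^{20}n}\Big\}.$$

The distribution again consists of anchors and a bulk. The difficulty is that only nearly exact maximizers are known to fail, so the proof must show that GF reaches the exact optimum at finite width.

1. *The margin has a plateau.* Since it is monotone and bounded, it is nearly constant over long periods. During these, the dual variables are usually close to KKT multipliers.
2. *All relevant multipliers are well behaved.* At every KKT point with margin at least $\gamma_0$, the anchors dominate the bulk in each coordinate.
3. *Some nodes wait for the plateau.* A fraction of the nodes, independent of $m$, remain inactive on the bulk until the plateau begins, whatever the dual variables do. They retain every sign pattern.
4. *These nodes rule out a suboptimal plateau.* Otherwise some of them would grow faster than the whole network.

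## 4 Concluding remarks and open problems

This work gives the worst-case cost of margin maximization under two kernel margin assumptions. Several questions remain.

The test error lower bound $d/(n\gamma_{\rm ntk}^4)$ is proved for maximum margin networks and non-rotating GF. For unconstrained GF under Assumption 1.1, only the margin is shown to be sharp. Is its test error bound sharp as well?

The width $m_0$ comes from compactness, and the nodes used in the proof are exponentially rare. How large is the loss at polynomial width?

The GF results use the exponential loss, and the anchors in Theorem 3.2 have small norm. Does that theorem extend to the logistic loss and to unit-norm inputs?

## A Technical preliminaries

### A.1 Comparing the margins

*Proof of Proposition 1.3.* The first part is a Gaussian smoothing argument. Write $\gamma=\gamma_{\rm ntk}$, which is at most $1$ by Cauchy–Schwarz. Let $v,v''$ be independent standard Gaussians, and put $v'=v\cos\gamma+v''\sin\gamma$.

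The functions $\alpha_0(v)=\mathbb E_a\theta_1(a,v/\sqrt d)$ and $\varphi(v)=\mathbb E_a[a\theta_2(a,v/\sqrt d)]$ have norm at most $1$ pointwise. For Lipschitz $f$, define

$$L(f)=\mathbb E\big[\alpha_0(v)f(v)/\sqrt d+\varphi(v)^\top\nabla f(v')\big].$$

Let $f_x(v)=\sigma(v^\top x)$. With $v$ in place of $v'$, the value $L(f_x)$ would be the expectation in Assumption 1.1. The signs of $v^\top x$ and $v'^\top x$ differ with probability $\gamma/\pi$, so $yL(f_x)\ge2\gamma/3$.

Integration by parts gives $\mathbb E[\nabla f(v')\mid v]=\mathbb E[v''f(v')\mid v]/\sin\gamma$, whose norm is at most $\mathbb E[f(v')^2\mid v]^{1/2}/\sin\gamma$. Thus

$$|L(f)|\le(1+1/\sin\gamma)\|f\|_{L^2}\le(2.2/\gamma)\|f\|_{L^2}.$$

The Riesz representative of $L$, normalized, is the required $\alpha$.

For the second part, $x\mapsto\mathbb E[\alpha(v)\sigma(v^\top x)]$ has path norm $\mathbb E|\alpha(v)|\|v\|\le\sqrt d$. By Carathéodory's theorem, a finite network matches it on the sample with no larger path norm. ∎

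### A.2 Basic properties of GF

Equation (1) uses the integral of the empirical risk as its clock. This integral diverges: otherwise Grönwall's inequality would bound $W$, and so bound the risk away from zero. By the chain rule and homogeneity, $a_j^2-\|v_j\|^2$ is constant, and

$$\tfrac{d}{dt}\tilde\gamma=\|\dot W\|^2,\qquad \langle a,\dot a\rangle=\langle V,\dot V\rangle=\langle q,p\rangle\in[\tilde\gamma,\tilde\gamma+\ln n]. \tag{2}$$

Put $\Gamma=\tilde\gamma/(\|a\|\|V\|)$. When positive, it is at most $\gamma(W)$. Let $\dot V_\perp=\dot V-\langle q,p\rangle V/\|V\|^2$.

**Lemma A.1.** *Once $\tilde\gamma>0$, it holds that $\dot\Gamma\ge\|\dot V_\perp\|^2/(\|a\|\|V\|)$.*

*Proof.* By (2),

$$\tfrac{d}{dt}\tilde\gamma\ge\|\dot V_\perp\|^2+\langle q,p\rangle^2\big(\|a\|^{-2}+\|V\|^{-2}\big)\ge\|\dot V_\perp\|^2+\tilde\gamma\,\tfrac d{dt}\ln(\|a\|\|V\|).\qquad∎$$

### A.3 Test error

The following is the margin bound of Srebro et al. (2010, Theorems 1 and 5).

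**Lemma A.2.** *Fix $\gamma>0$ and a class of functions of $(x,y)$ bounded by $A$, whose Rademacher complexity on any $n$ points is at most $A/\sqrt n$. With high probability, each $f$ in the class with $\min_if(x_i,y_i)\ge\gamma$ has $\Pr[f\le0]=O(A^2\ln^3(n)/(n\gamma^2))$.*

Networks of path norm at most $1$ have $A=2$, by the contraction and convex hull rules.

For lower bounds, identify a network with a measure on pairs $(\varsigma,u)\in\{\pm1\}\times S^{d-1}$, so that $F(x)=\int\varsigma\sigma(u^\top x)$ and the total mass is the path norm. The pairs are still called nodes, and $\int_+$ and $\int_-$ restrict to $\varsigma=\pm1$.

**Lemma A.3.** *Let the distribution have finite support, and fix a sample with $\gamma_{\rm gl}>0$. Suppose every maximum margin measure has $\Pr[yF(x)<0]\ge\beta$. Then there is $\varepsilon>0$ such that $\gamma(W)\ge(1-\varepsilon)\gamma_{\rm gl}$ implies ${\rm err}(W)\ge\beta$.*

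*Proof.* Otherwise, a sequence of counterexamples of unit mass has a weak limit point with maximum margin. Its finitely many strict errors are eventually errors of the corresponding subsequence. ∎

### A.4 Memorizing with signs

Put $h=2\lceil2\log_2n\rceil$. Take at least $d/4$ coordinates and split them into as many blocks of size $2h+1$ as possible. Index a block by $([h]\times\{\pm1\})\cup\{\circ\}$. An *address* is a choice of a block and of $w\in\{\pm1\}^h$, encoded in that block as

$$\zeta=\sum_{j\le h}e_{(j,w_j)}+\tfrac12e_\circ .$$

Then $\|\zeta\|_2^2\le\|\zeta\|_1\le h+1$, and $|\mathbf s^\top\zeta|\ge1/2$ for every sign vector $\mathbf s$.

**Lemma A.4.** *Let $\ln^2n\le d\le n$. Suppose each of $n$ examples independently receives, with probability $\varpi$, a uniformly random address $\zeta_i$. There are deterministic $c_0\le\sqrt{h+1}$ and $n'=O(\varpi nh/d+\ln n)$ such that the following holds with high probability. For any labels $y_i$, some random sign vector $\mathbf s$, distributed as $-\mathbf s$, satisfies*

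$$\mathbb E|\mathbf s^\top\zeta_i|=c_0+\frac{y_i}{\sqrt{8hn'}}\quad\text{for every addressed example } i.$$

*Proof.* Since $2^h\ge n^4$, with high probability the addresses are distinct. By a Chernoff bound, no block receives more than $n'$ of them. Blocks will be signed independently and unused coordinates uniformly, so consider one block.

For uniform $z\in\{\pm1\}^h$, let

$$\psi(z)=\mathbb E_\pm\Big|\sum_jz_j\pm\tfrac12\Big|=\Big|\sum_jz_j\Big|+\tfrac12\mathbf 1\Big[\sum_jz_j=0\Big].$$

Put $c_0=\mathbb E\psi$ and $c_1=\mathbb E[\psi\prod_jz_j]$. Summing by parts twice in the number of negative entries gives

$$|c_1|=2^{-h}\Big|4\binom{h-2}{h/2-1}-\frac12\binom h{h/2}\Big|\ge2^{-h-1}\binom h{h/2}\ge\frac1{\sqrt{8h}}.$$

Given $S\subseteq[h]$ and $\chi\in\{\pm1\}$, draw $z$ conditioned on $\prod_jz_j=\chi$. Set $s_{(j,\pm1)}=\pm z_j$ for $j\in S$, set $s_{(j,\pm1)}=z_j$ for $j\notin S$, and draw $s_\circ$ uniformly. This law is symmetric because $h$ is even. For every $w$, the vector $(s_{(j,w_j)})_j$ is uniform subject to having product $\chi\prod_{j\in S}w_j$, whereby

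$$\mathbb E|\mathbf s^\top\zeta|=c_0+c_1\chi\prod_{j\in S}w_j.$$

Finally, consider $f(w)=(c_1\sqrt{8hn'})^{-1}\sum_iy_i\mathbf 1[w=w^{(i)}]$, summed over the examples in the block. By Cauchy–Schwarz and Parseval, its Fourier coefficients have $\ell_1$ norm at most $(\sum_wf(w)^2)^{1/2}\le1$. So $f$ is a convex combination of the functions $\chi\prod_{j\in S}w_j$, and the corresponding mixture of laws works. ∎

## B Proofs for Section 2

*Proof of Theorem 2.2.* Let $k$ be the largest multiple of $4$ below $c_*/\gamma_{\rm ntk}$, where $c_*\le1/8$ is a small absolute constant.

**The distribution.** Split $\mathbb R^d$ into a plane, two coordinates $e_0,e_\star$, and $N=d-4$ address coordinates $e_1,\dots,e_N$. In the plane, let $o_c$ be the unit vector at angle $c\pi/k$ for $0\le c<2k$, and let $o_c^\perp$ be its rotation by $\pi/2$. The anchors are:

- the centers $o_c$, with label $-(-1)^c$;
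- the points $2(o_c\pm e_l/k)$ for $l\in[N]$, with label $(-1)^c$;
- the points $\pm e_\star$, with label $\pm1$.

Let $\varpi$ be the minimum in the statement. With probability $1-\varpi$, draw a uniform anchor. Otherwise draw the bulk point

$$x=ye_0+\iota e_\star\pm\zeta/\sqrt{h+1}.$$

Here the label $y$, the sign, the address $\zeta$, and $\iota\in\{1/n,2/n,\dots,1\}$ are independent and uniform. All norms are at most $3$. Dividing the inputs by $3$ at the end only rescales margins.

There are at most $4kd$ anchors and $n\ge16kd\ln n$, so with high probability all are sampled. Assume this and the event of Lemma A.4, where $n'=O(k^4/\ln^3n)$.

**The NTK margin.** Let $v$ be standard Gaussian, and let $(r,\psi)$ be polar coordinates of its planar part. Put $Z=e^{-1/(2r^2)}$, and fix a constant $\mu$ with $\mathbb EZ<\mu<\mathbb EZ^2/\mathbb EZ$. Define

$$\varphi(v)=\tfrac12\Big[(Z-\mu)\sin(k\psi)\,(-\sin\psi,\cos\psi)+e_0+\tfrac12e_\star\Big],\qquad f(x)=\mathbb E\big[\varphi(v)^\top x\,\sigma'(v^\top x)\big].$$

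Then $\|\varphi\|\le1$, and $yf(x)\ge1/8$ on the bulk and on $\pm e_\star$.

Now take $x=o_c+te_l/k$ with $t\in\{0,\pm1\}$. Given $r$ and $v_l$, the ReLU is active for $|\psi-c\pi/k|<\psi_0$, where $\psi_0=\pi/2+\arcsin(tv_l/(kr))$ with the argument clipped to $[-1,1]$. Integration by parts gives

$$-\int_{-\psi_0}^{\psi_0}\sin(k\psi)\sin\psi\,d\psi=\frac{2\cos(k\psi_0)\sin\psi_0}{k}+O(k^{-2}).$$

By dominated convergence, as $k\to\infty$,

$$2\pi k(-1)^cf(x)\to\mathbb E[(Z-\mu)\cos(tv_l/r)]=\mathbb E[(Z-\mu)Z^{t^2}].$$

The left side does not depend on $c$, $l$, or $d$. The limit is negative for $t=0$ and positive for $t=\pm1$. Thus $yf(x)=\Omega(1/k)$ on the whole support.

Take $\theta_1=0$ and $\theta_2(a,v)={\rm sgn}(a)\varphi(\sqrt dv)\mathbf 1[|a|\le1,\|v\|\le3/2]$. The cutoff on $a$ costs a constant factor, and the cutoff on $v$ costs $O(e^{-d/8})=o(1/k)$. Assumption 1.1 therefore holds if $c_*$ is small enough.

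**A feasible network.** Put $P=\cot(\pi/(2k))$, and for planar $u$ let $S(u)=\sum_{c<k}(-1)^c|u^\top o_c|$. For $\phi\in[0,\pi/k]$, a geometric sum gives

$$\sum_{c<k}(-1)^c\sin(c\pi/k+\phi)=\frac{\sin(\phi-\pi/(2k))}{\cos(\pi/(2k))}.$$

Consequently

$$|S(u)|\le\|u\|/P,\qquad S(o_c^\perp)=-(-1)^c/P. \tag{3}$$

Let $\mathbf s_c$ have the law given by Lemma A.4 for the labels $(-1)^cy_i$, and define

$$F^*(x)=\sum_{c<2k}(-1)^c\,\mathbb E\,\sigma\Big(\big(Po_c^\perp+\tfrac{3k}2\mathbf s_c+\tfrac{(-1)^c}ke_\star\big)^\top x\Big).$$

Its mass is $\|(2kP,\,3k^2\sqrt N,\,2)\|$. When $x_\star=0$, terms $c$ and $c+k$ combine into an absolute value. The sample is fit as follows.

- $F^*(\pm e_\star)=\pm1$, and $F^*(o_c)=-(-1)^c$ by (3).
- $F^*(o_c\pm e_l/k)=F^*(o_c)+\frac32(-1)^c=\frac12(-1)^c$. This uses $\mathbb E_\pm|t\pm\frac32|=\max\{|t|,\frac32\}$ and $P\sin(\pi/k)\ge\frac32$.
- On the sampled bulk, the terms with $c_0$ cancel and $x_\star$ contributes at most $2$. Hence $y_iF^*(x_i)\ge\frac{3k^2}{2\sqrt{8h(h+1)n'}}-2\ge1$.

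So $y_iF^*(x_i)\ge1$ for all $i$.

**All optimal networks.** Let $F=\int\varsigma\sigma(u^\top\cdot)$ have $yF(x)\ge1$ on the anchors. Write $u^{\rm pl}$ and $u^{\rm ad}$ for the planar and address parts of $u$. Summing the constraints at the centers and using (3) gives

$$\int\|u^{\rm pl}\|\ge2kP.$$

Next, $(-1)^c[\mathbb E_{l,\pm}F(o_c\pm e_l/k)-F(o_c)]\ge3/2$ for each $c$. Summing, and using $\mathbb E_\pm\sigma(t\pm z)-\sigma(t)=\frac12\sigma(|z|-|t|)$,

$$3k\le\int\mathbb E_l\Big|\sum_{c<k}(-1)^c\sigma\big(|u_l|/k-|u^\top o_c|\big)\Big|.$$

The superlevel sets of $c\mapsto\sigma(|u_l|/k-|u^\top o_c|)$ are arcs of $\mathbb Z_k$, and $(-1)^c$ sums to $0$ or $\pm1$ on an arc. So the absolute value is at most $|u_l|/k$, whereby

$$\int\|u^{\rm ad}\|\ge3k^2\sqrt N.$$

Lastly, $\int\varsigma u_\star=F(e_\star)-F(-e_\star)\ge2$. By the triangle inequality,

$$\int1\ge\int\big\|(\|u^{\rm pl}\|,\|u^{\rm ad}\|,\varsigma u_\star)\big\|\ge\|(2kP,\,3k^2\sqrt N,\,2)\|.$$

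Thus $F^*$ is optimal, and $\gamma_{\rm gl}=O(1/(k^2\sqrt d))$. For any optimal $F$, both inequalities are equalities, so almost every node has $u_0=0$ and $\varsigma u_\star>0$.

**Test error.** An optimal $F$ does not depend on $x_0$, and each node contributes a nondecreasing function of $\iota$. Given $\zeta$, for at least one choice of the sign, a positive mass of positive nodes is active for all $\iota>0$. For that sign, $F$ is strictly increasing in $\iota$ and vanishes at most once.

Since $y$ is independent of the other coordinates, $\Pr[yF(x)<0]\ge\frac\varpi4(1-\frac1n)\ge\frac\varpi5$. Apply Lemma A.3, taking the least $\varepsilon$ over the finitely many samples in the assumed event. ∎

For the remark in Section 2.1, use uniform signs in $F^*$ and add $3x_0$. This classifies the whole support with $yF(x)\ge1$ and adds only $6$ to the mass.

*Proof of Corollary 2.3.* This is the potential argument of Telgarsky (2022). Along the flow, $\mu_j=a_j^2=b_j^2$ stays positive, so $F=\sum_j\varsigma_j\mu_j\sigma(u_j^\top\cdot)$ with fixed uniform $(\varsigma_j,u_j)$. Let the probability vector $\alpha$ attain the best margin $\gamma_m$ available with these nodes. Then $\gamma_m\to\gamma_{\rm gl}$ in probability as $m\to\infty$, and

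$$\tfrac d{dt}\sum_j\alpha_j\ln\mu_j=2\sum_j\alpha_j\varsigma_jg_t(u_j)\ge2\gamma_m.$$

So $\ln\|a\|^2$ grows at average rate at least $2\gamma_m$. By (2) with $b$ in place of $V$, its derivative is at most $2\Gamma+2\ln(n)/\|a\|^2$. When $\gamma_m>0$, this gives $\limsup\Gamma\ge\gamma_m$, and Lemma A.1 makes the limit superior a limit. Both theorems now apply. ∎

## C Proofs for Section 3

### C.1 Upper bounds

*Proof of Theorem 3.1.* Put $M=\sqrt{m/d}$ and $R=\kappa M/200$. Call an initialization *regular* if $R\ge2$,

$$\|a_0\|\le2,\qquad\tfrac12\sqrt m\le\|V_0\|\le2\sqrt m,\qquad\|V_0\|_{\rm op}\le2M,\qquad\tilde\gamma(W_0)\ge-R^2,$$

and some $\bar\alpha$ with $\|\bar\alpha\|\le1$ has $y_i\bar\alpha^\top\sigma(V_0x_i)\ge50R$ for all $i$.

Given the sample, the displayed conditions hold with high probability by standard Gaussian bounds. For the last condition, let $f$ be the point of least Gaussian $L^2$ norm in the convex hull of the functions $v\mapsto y_i\sigma(v^\top x_i)$. Then $\|f\|\ge\kappa$, so $\alpha=f/\|f\|$ is $(1/\kappa)$-Lipschitz, and it has outer margin at least $\kappa$ on the sample. Bernstein's inequality shows that $\bar\alpha_j=\alpha(\sqrt dv_j(0))/(2\sqrt m)$ works with high probability.

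Let $t_0$ be the first time with $\|W_t-W_0\|=R$. Until then, $\langle\bar\alpha,\dot a\rangle\ge49R$. Hence $t_0\le1$, and by (2),

$$\tilde\gamma(W_{t_0})\ge-R^2+49R\int_0^{t_0}\|\dot W\|\,dt\ge48R^2.$$

Since $\|a_{t_0}\|\le2R$ and $\|V_{t_0}\|\le3\sqrt m$, it follows that $\Gamma(t_0)\ge\gamma_0$. Lemmas A.1 and A.2 give the claims for $t\ge t_0$.

At time $t_0$, every $x$ satisfies $|F(x)-a^\top\sigma(V_0x)|\le2R^2$. The function $ya^\top\sigma(V_0x)-2R^2$ is therefore a lower bound on $yF(x)$, and it is at least $44R^2$ on the sample. Given $V_0$, the class of such functions with $\|a\|\le2R$ satisfies Lemma A.2 with $A=4RM+2R^2=O(R^2/\kappa)$. This gives the bound at $t_0$. ∎

A regular flow has $\|a\|\le\|V\|$ at all times. For $t\ge1$ it also has $\frac d{dt}\|a\|^2\ge2\tilde\gamma\ge\max\{96R^2,2\gamma_0\|a\|^2\}$. Thus, for $t\ge2$,

$$\|V_t\|\ge\frac{\gamma_0\sqrt m}8e^{\gamma_0(t-2)},\qquad\dot\Gamma\ge\frac{\|\dot V_\perp\|^2}{\|V\|^2}. \tag{4}$$

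### C.2 The distribution for Theorem 3.2

Use coordinates $e_0,e_\star,e_1,\dots,e_N$ with $N=d-2$, and put

$$\tau=N^{-1/2},\qquad\rho=h^{-2},\qquad\delta=18\kappa.$$

The hypotheses give $\tau\le\rho^2$ and $\delta\le\rho^3$. Also $\rho h=o(1)$.

Choose $H\subset[N]$ of even size between $N/4$ and $N/2$, let $\omega=\mathbf 1_H/|H|$, and use the rest of $[N]$ for addresses. Set

$$(\pi_{l,+},\pi_{l,-})=\begin{cases}(1-\rho^2,\ \rho^2)&l\in H,\\(1/2,\ 1/2)&l\notin H,\end{cases}\qquad b=1-2\rho^2+\rho^3c_0\le1.$$

The anchors are $s\delta e_l/\pi_{l,s}$ with label $+1$, for $l\in[N]$ and $s=\pm1$, together with $\delta e_\star/b$ with label $-1$. A bulk point is

$$x=\tfrac y2e_0+\rho(\iota e_\star+\xi),\qquad\xi=\omega+\rho\zeta.$$

Here $y,\zeta,\iota$ are independent and uniform, and $\iota$ ranges over $n$ distinct values in $[1-\delta,1]$. Note that $0\le\xi_l\le\rho$, $\|\xi\|_1\le2$, and $\|\xi\|_2=o(1)$.

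The bulk has probability $\varpi$, the minimum in the statement, and the anchors share the rest equally. From now on, fix a sample which contains every anchor and satisfies Lemma A.4 with $n'=O(\kappa^{-2}\ln^{-19}n)$. This event has high probability.

Assumption 1.2 holds with $\alpha(v)=(1-2\,{\rm sgn}\,v_\star+4\,{\rm sgn}\,v_0)/7$, since

$$\mathbb E[\alpha(v)\sigma(v^\top x)]=\frac{\|x\|-2x_\star+4x_0}{7\sqrt{2\pi}}.$$

Define a random $\mathbf s\in\{\pm1\}^N$ as follows. Its address part comes from Lemma A.4. Independently, its restriction to $H$ is all ones with probability $1-2\rho^2$, and is otherwise uniform subject to summing to zero. Then $\Pr[s_l=s]=\pi_{l,s}$, and always

$$|\mathbf s^\top\xi|\ge\rho/2. \tag{5}$$

**Lemma C.1.** *The network $F^*(x)=\mathbb E\sigma(\mathbf s^\top x)-b\sigma(x_\star)$ has mass $B^*=\sqrt N+b$ and satisfies $y_iF^*(x_i)\ge\delta$ for all $i$. Moreover $\gamma_{\rm gl}=\delta/B^*$, and every maximum margin measure has $\Pr[yF(x)<0]\ge\varpi/3$.*

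*Proof.* On the anchors, $yF^*=\delta$. On the sampled bulk,

$$F^*(x_i)=\frac{\rho^4y_i}{\sqrt{8hn'}}+\rho b(1-\iota_i),$$

and $\rho^4/\sqrt{8hn'}\ge2\delta$.

Conversely, if $yF\ge\delta$ on the anchors, then $\int_+\sum_{l\in[N]}|u_l|\ge N$ and $\int_-\sigma(u_\star)\ge b$. So the positive mass is at least $\sqrt N$ and the negative mass is at least $b$.

At equality, positive nodes are supported on $[N]$ and negative nodes equal $e_\star$. On the bulk, $F$ is then independent of $y$ and strictly decreasing in $\iota$. Thus $\Pr[yF(x)<0]\ge\frac\varpi2(1-\frac1n)$. ∎

### C.3 KKT points

A *KKT point of level $\gamma$* consists of multipliers $\lambda\in\mathbb R^n_{\ge0}$ and a measure of mass $B=\delta/\gamma$ on triples $(\varsigma,u,\sigma')\in\{\pm1\}\times S^{d-1}\times[0,1]^n$. Almost every node must satisfy

$$\sigma'_i\in\partial\sigma(u^\top x_i),\qquad u=\varsigma\sum_i\lambda_iy_i\sigma'_ix_i.$$

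Furthermore $y_iF(x_i)\ge\delta$ for all $i$, with equality if $\lambda_i>0$. Let $\mathcal K(\gamma)$ be the set of multipliers of such points.

For any $\lambda$, let $\Lambda$ be its sum over the bulk examples. Let $\nu_{l,s}$ be the sum of $\lambda_i\|x_i\|$ over copies of the anchor $(l,s)$, and define $\nu_\star$ likewise for the negative anchor.

**Lemma C.2.** *Let $\gamma\ge\gamma_0$ and $\lambda\in\mathcal K(\gamma)$.*

1. *$\Lambda=O(\rho\tau)$, every $\nu_{l,s}=\Omega(\rho^2\tau)$, and $-\sum_i\lambda_iy_i\sigma(e_\star^\top x_i)\le1$.*
2. *If also $B\le B^*+C_1\rho^2\tau$ for an absolute constant $C_1$, then $\Lambda=O(\rho^3\tau)$, and each bulk example has $\sum_{l,s}\xi_{il}|\nu_{l,s}-\tau|=O(\rho^2h\tau)$.*

*Proof.* Note that $B=O(\sqrt N)$. Below, $i$ ranges over bulk examples, and $i$ is a *support vector* if $\lambda_i>0$.

**Coordinates of a node.** For each node, put $\eta=\sum_i\lambda_i\sigma'_i\le\Lambda$ and $\phi=\sum_i\lambda_iy_i\sigma'_ix_i$. Then $u_0=\varsigma\eta/2$, $|\phi_\star|\le\rho\eta$, and $|\phi_l|\le\rho^2\eta$. Stationarity gives

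$$u_l=\varsigma(s\nu_{l,s}+\phi_l)\ \text{ if }su_l>0,\qquad u_\star=\varsigma(\phi_\star-\nu_\star\mathbf 1[u_\star>0])\ \text{ if }u_\star\ne0. \tag{6}$$

In particular, negative nodes have $|u_l|\le\rho^2\eta$ and $u_\star\ge-\rho\eta$, while positive nodes have $|u_\star|\le\rho\eta$. So for some $\vartheta\in[1/5,1/3]$, depending on the node and on $i$,

$$u^\top x_i=\begin{cases}\rho\,u^\top\xi_i+y_i\vartheta\eta&\text{if }\varsigma=+1,\\ \rho\iota_i\sigma(u_\star)-y_i\vartheta\eta&\text{if }\varsigma=-1.\end{cases} \tag{7}$$

Put $I_\pm=\int_\pm\eta$, $I=I_++I_-$, $A_{l,s}=\int_+\sigma(su_l)$, and $A_\star=\int_-\sigma(u_\star)$. Each anchor constraint is tight or has zero multiplier. In either case, (6) gives

$$\pi_{l,s}\le A_{l,s}\le\pi_{l,s}+\rho I,\qquad b\le A_\star\le b+\rho I. \tag{8}$$

Let $J=I$ if some support vector has a positive label, and $J=I_-$ otherwise. In the second case $\phi_l\le0$, so $\nu_{l,+}>0$ and that constraint is tight. Thus $A_{l,+}\le1+\rho J$ in both cases, and

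$$P_i:=\int_+\sigma(u^\top\xi_i)\le2(1+\rho J),\qquad\int_+u^\top\xi_i\ge1-2\rho^2-2\rho I. \tag{9}$$

**Bounding $J$.** Suppose $\Lambda>0$, and apply (7)–(9).

- A positive support vector gives $\delta\ge\rho\int_+u^\top\xi_i+I_+/5-\rho A_\star$.
- A negative support vector gives $\delta\ge I_-/5-\rho P_i$.
- If there is no negative support vector, each negative node has $\eta\le5\rho\sigma(u_\star)$, so $I_-\le5\rho A_\star$.

In every case $J=O(\rho+\rho^2J)$, whereby $J=O(\rho)$.

**Bounding $\Lambda$.** Each support vector has $Q_i:=\int_+\sigma'_i\sigma(u^\top\xi_i)\ge3/4$. Indeed, if $y_i=1$, then $Q_i=P_i$ by (7), and (9) applies with $I=J$. If $y_i=-1$, then

$$\rho Q_i\ge\int_+\sigma(u^\top x_i)=\int_-\sigma(u^\top x_i)-\delta\ge\rho\iota_ib-\delta.$$

On the other hand, $Q_i\le\|\omega\|\int_+\sigma'_i+\rho(h+1)(1+\rho J)$, and $\|\omega\|\le2\tau$. Therefore $\int_+\sigma'_i\ge\sqrt N/4$, and $I_+\ge\Lambda\sqrt N/4$.

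If there is a positive support vector, then $I_+\le J$ gives $\Lambda=O(\rho\tau)$. Otherwise, (7) shows that positive nodes have $\eta^2\le5\rho\sum_i\lambda_i\sigma(u^\top\xi_i)$. Then

$$\Lambda^2N/16\le I_+^2\le B\int_+\eta^2=O(B\rho\Lambda),$$

and again $\Lambda=O(\rho\tau)$.

**The rest of part 1.** By (6) and (8), $\nu_{l,s}\ge\pi_{l,s}/B-\rho^2\Lambda=\Omega(\rho^2\tau)$. This exceeds $\rho^2\Lambda$, so negative nodes have $u_l=0$ for all $l\in[N]$.

Negative nodes exist by (8). As they are unit vectors with $|u_0|\le\Lambda$ and $u_\star\ge-\rho\Lambda$, they have $u_\star\ge1/2$. By (7) they are active on every bulk example. Their coordinate $u_\star\le1$ therefore equals the last expression in part 1.

It also follows that $\nu_\star>\rho\Lambda$, so positive nodes have $u_\star\le0$. All anchor constraints are tight, and

$$A_{l,s}=\pi_{l,s},\qquad A_\star=b. \tag{10}$$

**Part 2.** The positive mass $B_+$ lies in $[\sqrt N,\sqrt N+C_1\rho^2\tau]$. By (10),

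$$\int_+\sum_{l\in[N]}(|u_l|-\tau)^2\le2B_+-2\sqrt N=O(\rho^2\tau). \tag{11}$$

Let $\tau w_{l,s}$ be the mean of $|u_l|$ over positive nodes with $su_l>0$. These nodes have mass $\pi_{l,s}/(\tau w_{l,s})$, and $|\nu_{l,s}-\tau w_{l,s}|\le\rho^2\Lambda$. Jensen's inequality in (11) gives

$$\sum_{l,s}\pi_{l,s}\frac{(w_{l,s}-1)^2}{w_{l,s}}=O(\rho^2).$$

Since $\pi_{l,s}\ge\rho^2$, all $w_{l,s}=O(1)$. Thus $|w_{l,s}-1|=O(\rho)$ outside $H$, and its average over $H$ is $O(\tau)=O(\rho^2)$. This proves the claim on $\nu$. It also shows that every positive node has $\rho|u^\top\zeta_i|=O(\rho h\tau)\le\tau/4$.

Call a positive node *exceptional* if $u^\top\omega\le\tau/2$. By (10), (11), and Cauchy–Schwarz,

$$\int_+|u^\top\omega-\tau|\le2\rho^2+O(\rho\tau).$$

So exceptional nodes have mass $O(\rho^2/\tau)$, and the other positive nodes have mass at least $\sqrt N/2$. Only exceptional nodes can have $u^\top\xi_i<0$, and $\int_+\sigma(-u^\top\omega)\le\rho^2$. Hence

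$$P_i=1-2\rho^2+\int_+\sigma(-u^\top\xi_i)=1+O(\rho^2).$$

A nonexceptional positive node has $u^\top\xi_i\ge\tau/4$ for all $i$. By (7), either $\eta=\Lambda$ or $\eta\ge3\rho\tau/4$. The term $\vartheta\eta$ in (7) therefore raises its contribution to $y_iF(x_i)$ by at least $\min\{\Lambda,\rho\tau\}/10$, and that term lowers the contribution of no node. At a support vector,

$$\delta\ge\rho y_i(P_i-\iota_ib)+\frac{\sqrt N}{20}\min\{\Lambda,\rho\tau\}.$$

Since $P_i-\iota_ib=O(\rho^2)$ and $\delta\le\rho^3$, this gives $\Lambda=O(\rho^3\tau)$. ∎

### C.4 Plateaus

Call $[T,T']$ a *$(\gamma,\Delta)$-plateau* of a regular flow if $|\Gamma-\gamma|\le\Delta$ throughout it. In this subsection, named constants may depend on the sample and on $\gamma$, but never on the width or on $T'$.

**Lemma C.3.** *For $\gamma\ge\gamma_0$ and $\varepsilon>0$, there are $\Delta>0$ and $T_0$ with the following property. On any $(\gamma,\Delta)$-plateau with $T\ge T_0$, the vector $q/\gamma$ is within $\ell_1$ distance $\varepsilon$ of $\mathcal K(\gamma)$, outside a set of times of measure at most $\varepsilon$.*

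*Proof.* Consider any sequence of states of regular flows, of any widths, along which $t\to\infty$, $\Gamma\to\gamma$, and $\|\dot V_\perp\|/\|V\|\to0$. By conservation and (4),

$$\sum_j(|a_j|-\|v_j\|)^2\le\|W_0\|^2=o(\|V\|^2).$$

With (2), this gives $\langle q,p\rangle/\|V\|^2\to\gamma$.

Place mass $B\|v_j\|^2/\|V\|^2$ at $({\rm sgn}\,a_j,\ v_j/\|v_j\|,\ (\sigma'_{ij})_i)$. Pass to a subsequence where these measures converge weakly and $q/\gamma\to\lambda$. The graph of $\partial\sigma$ is closed, and the condition on $\dot V_\perp$ gives stationarity of the limit. Moreover $y_iF(x_i)=\lim Bp_i/\|V\|^2\ge\delta$, and the average of these values under $\gamma\lambda$ is $\delta$. So $\lambda\in\mathcal K(\gamma)$.

Consequently there are $\Delta_1>0$ and $T_0\ge2$ such that the distance is at most $\varepsilon$ whenever $t\ge T_0$, $|\Gamma-\gamma|\le\Delta_1$, and $\|\dot V_\perp\|\le\Delta_1\|V\|$. By (4), the last condition fails for total time at most $2\Delta/\Delta_1^2$. Take $\Delta$ small. ∎

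For $\mathbf s$ in the support of the law defining $F^*$, and small $r>0$, define a set of initial nodes

$$E_{\mathbf s,r}=\big\{(a,v):\ 0<a\le r,\ \ |v_0|\le r,\ \ v_\star\in[-1.1,-1],\ \ s_lv_l\in[r,2r]\text{ for all }l\in[N]\big\}.$$

**Lemma C.4.** *There is an absolute constant $C_1$ with the following property. Given $\gamma\ge\gamma_0$, put $\ell=0$ if $\delta/\gamma\le B^*+C_1\rho^2\tau$, and $\ell=C_1\rho^2\tau^2$ otherwise. There are $\Delta,T_0$ such that each $T\ge T_0$ and each sufficiently small $r$ admit a constant $K$ as follows. On any $(\gamma,\Delta)$-plateau $[T,T']$ with $T'\ge K$, every node initialized in $E_{\mathbf s,r}$ satisfies*

$$\ln\|v(T')\|\ge\int_T^{T'}\big(g_t(\tau\mathbf s)-\gamma\ell\big)\,dt-K.$$

*Proof.* Apply Lemma C.3 with a small $\varepsilon<1$, chosen independently of $T$ and $r$. Call its exceptional times *bad* and the other times in $[T,T']$ *good*. At good times, $\lambda=q/\gamma$ satisfies the bounds on $\Lambda$ and $\nu$ in Lemma C.2, with constants worsened by a factor of two. So there is $c\in(0,1)$ with

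$$\gamma(\nu_{l,s}-\rho^2\Lambda)\ge2c\quad\text{at good times.} \tag{12}$$

**Waiting.** Let $\bar v$ be the restriction of $v$ to $[N]$. Until $\|\bar v\|$ reaches $20$, the node is active only on the anchors $(l,s_l)$. Indeed, while this holds, $v_0$ and $v_\star$ are constant, $a$ and each $s_lv_l$ are nondecreasing, and bulk preactivations are at most

$$r/2-\rho\iota+20\rho\|\xi\|<0.$$

This uses nothing about $q$.

Let $t_1$ be the first time with $\|\bar v\|=3$. Before then, $\|(a,\bar v)\|$ grows by at most a factor $e^t$, so $t_1\ge T$ for small $r$. At good times before $t_1$, (12) gives $\dot a\ge cr$ and $s_l\dot v_l\ge ca$. Thus $t_1$ is bounded by a constant. Since $|a|\le\|v\|$, the waiting phase lasts at least until $t_1+1$.

**Signs are preserved.** While $\|v\|\ge3$, conservation gives $a\ge\|v\|-1$, so $|\dot a|\le2a$. Put $A(t)=\int_{t_1}^ta$. For $t\ge t_1+1$, split $[t_1,t]$ into intervals with lengths in $[1,2]$. This shows that $a(t)\le e^4A(t)$, and that bad times contribute at most $e^4\varepsilon A(t)$ to $A(t)$.

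While $s_lv_l>0$, its derivative is at least $2ca$ at good times and at least $-a$ at bad times. For small $\varepsilon$, therefore,

$$s_lv_l(t)\ge s_lv_l(t_1)+cA(t)\quad\text{for all }l\in[N]. \tag{13}$$

This in turn keeps the signs fixed and $\|v\|>3$. By continuity, (13) holds on all of $[t_1+1,T']$. Also $\dot A=a\ge cA/2$ and $A(t_1+1)\ge1$, so $A$ grows exponentially.

**Growth.** Put $\beta=\tau\mathbf s$. Let $\hat g_t=\sum_iq_iy_i\sigma'_i\beta^\top x_i$, summed over all examples with the gates $\sigma'_i$ of this node. Then $\beta^\top\dot v=a\hat g_t$.

At good times $0\le\hat g_t\le1$, so $\frac d{dt}\ln\beta^\top v\ge\hat g_t-1/\beta^\top v$. At bad times this derivative is at least $-e^4/c$, because $\beta^\top v\ge cA$. Since $1/A$ is integrable,

$$\ln\|v(T')\|\ge\int_T^{T'}\hat g_t\,dt-K.$$

The anchor terms of $\hat g_t$ and $g_t(\beta)$ agree. The bulk terms differ in total by at most $2\gamma\rho\tau\Lambda$. At good times this is at most $\gamma C_1\rho^2\tau^2$ by part 1 of Lemma C.2, which defines $C_1$ and proves the case $\ell>0$.

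**The case $\ell=0$.** Now part 2 of Lemma C.2 applies. The negative anchor only moves $v_\star$ toward zero, so $|v_0|$ and $|v_\star|$ grow at rate at most $\gamma a\Lambda$. Integrating (1), each bulk example satisfies

$$|v^\top x_i-\gamma A\,\beta^\top x_i|\le12+\gamma\int_{t_1}^ta\Big(2\Lambda+\rho\sum_l\xi_{il}|\nu_{l,s_l}-\tau|\Big)\le12+O(\rho^3h\tau)\gamma A,$$

where bad times are absorbed by taking $\varepsilon$ small. By (5), $|\beta^\top x_i|\ge\rho^2\tau/2$. Since $\rho h=o(1)$ and $A$ grows exponentially, after a bounded time $v$ and $\beta$ have the same bulk gates. From then on $\hat g_t=g_t(\beta)$, and enlarging $K$ completes the proof. ∎

### C.5 Proof of Theorem 3.2

For each integer $j$, there is $\chi_j>0$ such that, for $m\ge j^2$, a node starts in any given $E_{\mathbf s,1/j}$ with probability at least $2\chi_j$. Call an initialization *$k$-rich* if it is regular and has at least $\chi_jm$ nodes in each $E_{\mathbf s,1/j}$ with $j\le k$. For fixed $k$ and large $m$, this holds with high probability.

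It suffices to find $k$ such that every $k$-rich flow has $\Gamma\to\gamma_{\rm gl}$. Lemmas A.3 and C.1 then give the error bound, and one $m_0$ serves all of the finitely many samples.

Suppose instead that for each $k$, some $k$-rich flow has $\lim_t\Gamma_k(t)<\gamma_{\rm gl}$. Pass to a subsequence along which $\Gamma_k(t)$ converges at every integer $t\ge1$. These limits increase with $t$ to some $\gamma\in[\gamma_0,\gamma_{\rm gl}]$. Given $\Delta$, once the integer $T$ is large, every fixed $[T,T']$ is a $(\gamma,\Delta)$-plateau for all large $k$.

Fix such a $T$ and a small $r=1/j$. Lemma C.4 applies to at least $\chi_jm$ nodes for each $\mathbf s$. On the other hand, (2) and (4) give

$$\ln\big(\|V_{T'}\|/\sqrt m\big)\le(T'-T)\Gamma_k(T')+K.$$

Comparing the two bounds and enlarging $K$,

$$\int_T^{T'}g_t(\tau\mathbf s)\,dt\le(T'-T)\big(\Gamma_k(T')+\gamma\ell\big)+K.$$

By Lemma C.1, at every time

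$$\delta\le\sum_iq_iy_iF^*(x_i)=\sqrt N\,\mathbb E_{\mathbf s}g_t(\tau\mathbf s)-b\,g_t(e_\star).$$

Therefore, with $K$ independent of $k$ and $T'$,

$$\delta\le\sqrt N\big(\Gamma_k(T')+\gamma\ell\big)+\frac b{T'-T}\int_T^{T'}-g_t(e_\star)\,dt+\frac K{T'-T}. \tag{14}$$

Given $\varepsilon>0$ and $T$ large, Lemmas C.2 and C.3 show that $-g_t(e_\star)\le\gamma(1+\varepsilon)$ outside a set of measure $\varepsilon$. Let $k\to\infty$, then $T'\to\infty$ through the integers, and then $\varepsilon\to0$. This yields

$$\delta/\gamma\le B^*+\sqrt N\,\ell\le B^*+C_1\rho^2\tau.$$

By its definition, $\ell$ is therefore zero, and the same inequality gives $\gamma=\gamma_{\rm gl}$.

Finally, fix one large $k$. Since $\Gamma_k$ is nondecreasing and at most $\gamma_{\rm gl}$, its $(\gamma_{\rm gl},\Delta)$-plateau extends over all of $[T,\infty)$. So (14) holds for this flow with $\ell=0$ and every large $T'$.

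Let $\gamma'=\lim_t\Gamma_k(t)$. Lemmas C.2 and C.3, applied at level $\gamma'$, bound the limit superior of the time average of $-g_t(e_\star)$ by $\gamma'$. Sending $T'\to\infty$ in (14) gives $\delta\le\gamma'B^*$. This contradicts $\gamma'<\gamma_{\rm gl}$. ∎
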